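# Consistency in Place of Verification: The Price of Removing the Oracle from LLM Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of large language models (LLMs) is easy to run when an oracle reports which responses are correct. Deployed cascades often have no oracle, so they re-query and look for consistent answers. We determine how much extra budget this substitution requires. Suppose that each wrong answer is at most $\rho<1$ times as likely as the correct one, and that wrong answers collide at most a constant times as often as correct ones. We propose CONCUR (**Con**sistency **C**hecking **U**nder **R**andom budgets), which turns any adaptive policy with a free, perfect oracle into a policy with no oracle. It loses at most $\eta$ in accuracy and multiplies the average cost by

$$(1+o(1))\,\max\Big\{1,\ \frac{1}{(1-\rho)\ln(1/\rho)}\Big\}\,\ln\frac1\eta .$$

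The factor does not depend on the number of LLMs, their prices, or the distribution of question difficulty. We prove that it is optimal, including the leading constant. In particular, repeated wrong answers cost nothing to first order until $\rho\approx0.259$. By contrast, a fixed limit on re-queries or a one-way cascade forces a factor polynomial in $1/\eta$.

## 1 Introduction

A user with many reasoning questions and a limited budget must decide which LLM to call, with which prompt, and when to stop. With a correctness oracle, the user stops at the first correct response. This idealization underlies the pass@$k$ metric, as well as the rule by which Zhang et al. [1] order the LLMs in their TREACLE cascade. At test time, however, TREACLE has no oracle. It relies on response consistency, and in the large majority of cases its learned policy stops before any answer has appeared three times.

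There are three reasons to expect a large gap between these settings. First, a policy that finds the correct answer with small probability $F$ finds it in both of two attempts with probability only $F^2$. Second, a cascade that fails to recognize a cheap correct answer may escalate to an arbitrarily expensive model. Third, wrong answers also repeat. This raises the question: ***How much more budget does a policy without an oracle need to match the best policy that has one?***

We show that the answer is a logarithmic factor, and we find its leading constant. Our contributions are these.

- **A reduction from verification to consistency.** We convert any oracle policy into one that stops at the first agreement between two independent runs. On every question, it costs at most $(1+o(1))\ln(1/\eta)$ times as much. It loses at most $\eta$ plus a term measuring collisions between wrong answers (Theorem 1). It needs no training and no knowledge of the questions.
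- **The optimal overhead.** When the correct answer has a margin, we remove the collision term and prove matching upper and lower bounds (Theorem 2). The lower bound covers all adaptive policies, even those that know the question distribution.
- **Consequences for cascade design.** A non-random limit on re-queries forces overhead $\Omega(\eta^{-1/2})$. Never returning to an earlier LLM forces $\Omega(1/\eta)$, even with the oracle (Proposition 2).

After reviewing earlier work (§2), we set up the problem (§3), present CONCUR (§4), state its guarantees (§5), and conclude (§6). The appendices contain all proofs.

## 2 Related Work

Our starting point is Zhang et al. [1]. They order a cascade optimally given an oracle. Separately, they show that stopping a policy at the first repeated answer loses at most $\frac12\Omega^2\epsilon$, where $\Omega$ bounds the number of queries and $\epsilon$ measures collisions between wrong answers. That argument shortens the given policy, so it cannot remove an oracle on which the policy depends. Other cascades use learned scores or consistency [2, 3, 4].

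The closest comparison between the two settings is due to B. Huang et al. [7]. For one LLM and one question with probability gap $\Delta$, they show that self-consistency [5] with a fixed sample size needs order $\Delta^{-2}$ samples in the worst case, whereas best-of-$n$ needs order $\Delta^{-1}$.

Adaptive stopping is studied in [6, 8, 9], and for binary classification with several LLMs in [10]. J. Huang, Ma and Zhou [8] show that one LLM with known top answer probabilities $p_1>p_2$ needs asymptotically $\ln(1/\eta)/((p_1-p_2)\ln(p_1/p_2))$ samples. Dividing by the oracle's cost $1/p_1$ gives the second branch of our formula, so that constant is known in this case. What is new here is the first branch, and the proof that the larger of the two suffices for all policies and all mixtures of difficulty.

| | Oracle benchmark | Adaptive choice of LLM | Arbitrary mixture of difficulty | Sharp constant |
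|---|---|---|---|---|
| Consistency bound of [1] | ✗ | ✓ | ✓ | ✗ |
| B. Huang et al. [7] | ✓ | ✗ | ✗ | ✗ |
| J. Huang et al. [8] | ✗ | ✗ | ✗ | ✓ |
| **CONCUR** | ✓ | ✓ | ✓ | ✓ |

Empirically, voting plateaus below pass@$k$ [11] and fails when models share a dominant error [12]. Our margin condition excludes dominant errors, and we show that it cannot be dropped.

We use several classical ideas. These are Haldane's identity for inverse sampling [13], randomized truncation [14], the scheduling of independent runs of a randomized algorithm [15], and stopping when one outcome has a fixed lead [16, 17].

## 3 Problem Statement

**Questions and options.** A question is drawn from a *population* and has one correct answer $Y$. There is a countable set of (LLM, prompt) *options*, with known costs $c_k\ge c_{\min}>0$. A call returns an answer, possibly with side information such as a reasoning trace. Given the question, each call is an independent draw from a law that depends on the option.

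Let $q_k(y)$ be the probability that option $k$ answers $y$, and let $p_k=q_k(Y)$. These probabilities depend arbitrarily on the question, so errors may be correlated across LLMs. Answer laws may have a non-atomic part, which models answers that never repeat. Sums over $y$ run over atoms.

**Policies.** A policy sees the question's context, such as an embedding, and the responses so far. It chooses calls adaptively, possibly at random. It then returns an answer it has generated, or abstains. An *oracle policy* is also told, for free, whether each answer is correct. We may assume that it stops at the first correct answer and returns it.

Let $\mathsf V(B)$ and $\mathsf A(B)$ be the suprema of accuracy at average cost at most $B$, with and without the oracle respectively. By the law of large numbers, a policy of average cost $B$ can be run on $n$ questions under a hard total budget $nB$, with a loss that vanishes as $n\to\infty$.

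**Definition 1.** A question is *$(\rho,R)$-regular* if every option $k$ satisfies

$$\max_{y\ne Y}q_k(y)\le\rho\,p_k,\qquad \sum_{y\neq Y}q_k(y)^2\le R\,p_k^2. \tag{1}$$

The sum is the collision probability used in [1]. No lower bound on $p_k$ is assumed. With $m$ possible answers, the first condition implies the second with $R=m$.

**Definition 2.** The *price of the oracle* $C^*_{\rho,R}(\eta)$ is the infimum of all $C$ such that

$$\mathsf A(CB)\ge \mathsf V(B)-\eta$$

for every set of options, every population of $(\rho,R)$-regular questions, and every $B>0$.

Throughout, $L=\ln(1/\eta)$ and $I(\rho)=(1-\rho)\ln(1/\rho)$, with $I(0)=\infty$.

## 4 Proposed Framework: CONCUR

CONCUR uses an oracle policy $\pi$ as a black box. A *blind run* executes $\pi$ while telling it that every answer is wrong. There are three phases.

**Search.** Fix integers $a\ge3$ and $M\ge2$. Draw $S\in\{2,\dots,M+1\}$ with

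$$\mathbb P(S\ge t)=\frac{1+3/a}{t-1},\qquad 3\le t\le M+1. \tag{2}$$

For each started blind run $i$, let $x_i$ be the cost of its executed calls plus its next call, if it has one. A run with no next call is *finished*. An unfinished run is *eligible* if $x_i\le\sum_{j\ne i}x_j$. Repeatedly apply the first applicable rule:

1. If two different runs have produced the same answer, end the phase with a *match*.
2. If runs $1,\dots,S$ have all started and finished, abstain.
3. If some run is eligible, execute the next call of the eligible run with the smallest index.
4. If fewer than $aS$ runs have started, start another. Otherwise abstain.

**Identify.** A *source* is a distribution over finitely many options. A *$w$-race* on a source calls options drawn from it until one answer has appeared $w$ more times than every other answer. That answer wins.

At a match, let $k,k'$ be the options of two matching calls from different runs. Let $k_1,k_2,\dots$ be the options of all executed calls, and let $T$ be their total cost. Writing $\delta_k$ for a point mass, form the source

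$$\nu\ \propto\ \frac{\delta_k}{c_k}+\frac{\delta_{k'}}{c_{k'}}+\frac1T\sum_t\delta_{k_t}. \tag{3}$$

Run a $w_0$-race on $\nu$, and call its winner $\hat Y$.

**Confirm.** Interleave two processes, both using fresh calls.

- The *foreground* repeatedly runs $\pi$, treating $\hat Y$ as the correct answer, until some option returns $\hat Y$. It then runs a $w$-race on that option.
- The *background* runs a $w$-race on $\nu$.

Advance the foreground if its cost is at most $a$ times the background's cost, counting the next call of each. Otherwise advance the background. Return the winner of the first race to end. If the next call would take this phase's cost above a cap $\Lambda$, return $\hat Y$ instead.

**Design choices and justifications.**

***(1) Why is the number of runs random?*** Suppose each run finds $Y$ with probability $F$, and let $\tau_2$ be the index of the second run that does. Haldane's identity is $\mathbb E[1/(\tau_2-1)]=F$. So if $\mathbb P(S\ge t)=1/(t-1)$, two successes among $S$ runs are exactly as likely as one success in one run. Truncating $S$ near $1/\eta$ loses at most $\eta$ and leaves $\mathbb ES\approx L$.

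***(2) Why may no run outspend all the others?*** A blind run that has already passed the correct answer may go on to make calls that $\pi$ would rarely pay for. Eligibility charges these calls to the other runs. Runs beyond $S$, which we call *helpers*, allow a run that legitimately needs a large budget to finish.

***(3) Why do the costs of searching and confirming not add?*** Search is expensive only when $F$ is small. High confidence is needed only when $F$ is close to $1$, because elsewhere the factor $1+3/a$ in (2) creates surplus accuracy. The cap $\Lambda$ exchanges this surplus for cost.

## 5 Results

### 5.1 Stopping at the first match

For a fixed question, let $F$ and $b$ be the accuracy and expected cost of $\pi$ with its oracle. Let $\kappa$ be the probability that two independent blind runs share a wrong answer.

**Theorem 1.** For every oracle policy and every question, running Search and returning the matched answer gives

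$$\text{accuracy}\ \ge\ F-\frac1M-5a\sqrt\kappa,\qquad \text{expected cost}\ \le\ \Big(\big(1+\tfrac3a\big)\ln M+40a\Big)b .$$

If $\pi$ follows a fixed finite list of calls, one may instead take $a=1$ and $\mathbb P(S\ge t)=1/(t-1)$ for $2\le t\le M+1$. The accuracy is then at least $F-1/M-5\sqrt\kappa$, and the expected cost is at most $(\ln M+4)b$.

Regularity is not needed here. Taking $M=\lceil1/\eta\rceil$ and $a\approx\sqrt L$ gives overhead $L+O(\sqrt L)$. In the setting of [1], a run makes at most $\Omega$ calls and each option has wrong-answer collision probability at most $\epsilon$. Then $\sqrt\kappa\le\Omega\sqrt\epsilon$ by the triangle inequality in $\ell_2$.

### 5.2 The price of the oracle

**Theorem 2 (main result).** Fix $0\le\rho<1$ and $\rho^2\le R<\infty$. As $\eta\to0$,

$$C^*_{\rho,R}(\eta)=(1+o(1))\max\Big\{1,\frac1{I(\rho)}\Big\}\ln\frac1\eta .$$

For $\rho=0$, we have $L-\gamma\le C^*_{0,R}(\eta)\le L+O(\sqrt L)$, where $\gamma$ is Euler's constant.

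- ***Observation 1: The price has a threshold.*** The equation $I(\rho)=1$ has the root $\rho\approx0.259$. Below it, the leading cost is finding the correct answer a second time. Above it, the leading cost is separating that answer from its strongest rival.
- ***Observation 2: The population is needed only for the constant.*** Only the cap $\Lambda$ depends on the population. With $\Lambda=\infty$ and $a=3$, CONCUR has accuracy at least $F-\eta$ and expected cost $O_{\rho,R}(L)\,b$ on each regular question.

The guarantee tolerates violations of (1). Call a wrong answer *$\epsilon_0$-negligible* if every option gives it probability at most $\epsilon_0$.

**Corollary 1.** Let $C$ be the overhead attained by the policy constructed for Theorem 2, and let $0<\beta<1$. Suppose that (1) holds on all but a $\beta$ fraction of questions once $\epsilon_0$-negligible answers are ignored, where $\epsilon_0\le2\beta^3(c_{\min}/(CB))^2$. Then $\mathsf A(3CB)\ge\mathsf V(B)-\eta-3\beta$.

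### 5.3 Which restrictions matter

Neither condition in (1) can be removed.

**Proposition 1.** Let $\eta<1/2$. The price is infinite if $\rho=1$ and $R\ge1$. It is also infinite if $0<\rho<1$ and the second condition in (1) is dropped.

Two common design choices are exponentially more expensive than the missing oracle.

**Proposition 2.** Let $\eta\le1/8$. For each class below, there is a population whose wrong answers never repeat and on which the class needs the stated overhead to come within $\eta$ of an oracle policy.

(a) Policies that stop after a non-random number of calls when no answer has repeated need overhead at least $1/(6\sqrt\eta)$.

(b) Policies that never return to an option after leaving it need overhead at least $1/(48\eta)$, even if they have the oracle.

Class (a) contains majority voting and consistency rules with a fixed query limit. Class (b) contains every policy over TREACLE's actions of returning, re-querying and advancing.

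## 6 Conclusions

On regular questions, a perfect oracle is worth a logarithmic factor in budget, and Theorem 2 gives the leading constant. The worst case already occurs with a single LLM. Policies that aim for this factor need to randomize their query limits and to be able to revisit earlier options.

**Limitations.** The results are theoretical, and the lower-order terms for general policies are large. We assume known call costs and answers that can be tested for equality. An option that is confidently wrong violates (1), so such questions count toward $\beta$ in Corollary 1. CONCUR takes the oracle policy as given and does not learn it.

**Broader impact.** The bounds can help a user decide whether building a verifier is worth more than buying additional samples.

## References

[1] X. Zhang, Z. Huang, E. O. Taga, C. Joe-Wong, S. Oymak, J. Chen. Efficient contextual LLM cascades through budget-constrained policy learning. NeurIPS 2024. arXiv:2404.13082.

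[2] L. Chen, M. Zaharia, J. Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. arXiv:2305.05176.

[3] M. Yue et al. Large language model cascades with mixture of thoughts representations for cost-efficient reasoning. ICLR 2024.

[4] J. Dekoninck, M. Baader, M. Vechev. A unified approach to routing and cascading for LLMs. arXiv:2410.10347.

[5] X. Wang et al. Self-consistency improves chain of thought reasoning in language models. ICLR 2023.

[6] P. Aggarwal, A. Madaan, Y. Yang, Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. EMNLP 2023.

[7] B. Huang et al. Sample complexity and representation ability of test-time scaling paradigms. arXiv:2506.05295.

[8] J. Huang, W. Ma, Z. Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. ICML 2026. arXiv:2602.05395.

[9] S. A. Jain et al. PAC mode estimation using PPR martingale confidence sequences. AISTATS 2022.

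[10] G. Li et al. Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086.

[11] B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787.

[12] Y. Denisov-Blanch et al. Consensus is not verification: Why crowd wisdom strategies fail for LLM truthfulness. arXiv:2603.06612.

[13] J. B. S. Haldane. On a method of estimating frequencies. Biometrika, 1945.

[14] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[15] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.

[16] A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.

[17] K. Alam. On selecting the most probable category. Technometrics, 1971.

[18] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

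# Appendix

## A Upper Bounds

### A.1 How often does Search find a match, and at what cost?

**Setup.** Fix a question with $b<\infty$. Generate all blind runs in advance, independently of each other and of $S$. A run is *successful* if it contains $Y$. Its *genuine part* consists of its calls up to and including the first correct answer, or of all its calls if it is unsuccessful. Later calls are *overtime*.

The genuine part has the law of an execution of $\pi$ with the oracle. Let $\ell_i$ be its cost in run $i$, and let $n_k$ be its expected number of calls to option $k$. Each call is chosen before its response is drawn, so

$$\sum_kn_kc_k=\mathbb E\ell_i=b,\qquad\sum_kn_kp_k=F. \tag{4}$$

Let $N$ be the number of runs started, and put

$$W=\sum_{\substack{i,j\le N\\ i\ne j}}\ell_i\,\mathbf 1\{\text{run $j$ is successful}\}.$$

We use four facts.

**(F1)** If no run is eligible, at most one started run is unfinished. Indeed, of two unfinished runs, one with the smaller $x_i$ is eligible.

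**(F2)** Run $n$ starts only if $n\le aS$ and at most two of the runs $1,\dots,n-1$ are successful. With three successful runs, (F1) would give two finished successful runs, and hence a match.

**(F3)** Before a match, at most one run has produced $Y$, and every other run has $x_i\le\ell_i$. So at most one run executes overtime calls. If it does, eligibility bounds its entire executed cost by $W$. In particular, Search terminates.

**(F4)** By (2), $\mathbb P(S\ge x)\le3/x$ for all $x>0$. Hence, for every $v>0$,

$$\mathbb E\min\{1,v(aS)^2/2\}\le\int_0^1 3a\sqrt{\frac{v}{2y}}\,dy\le5a\sqrt v .$$

**Lemma 1.** Let $F>0$, and let $h(i,j)$ be a fixed nonnegative function of runs $i$ and $j$. Then

$$\mathbb E\sum_{i\ne j\le N}h(i,j)\le\frac{18a}{F}\,\mathbb E\,h(1,2).$$

Consequently $\mathbb EW\le18ab$, and this also holds when $F=0$.

*Proof.* There are $2(n-1)$ ordered pairs with $\max(i,j)=n$. By (F2), the event $N\ge n$ requires $aS\ge n$ and at most two successes among the runs in $\{1,\dots,n\}\setminus\{i,j\}$. These two conditions are independent of each other and of runs $i,j$. The expectation is therefore at most $\mathbb Eh(1,2)$ times

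$$\sum_{n\ge2}2(n-1)\,\frac{3a}{n}\,\mathbb P(\mathrm{Bin}(n-2,F)\le2)\le6a\cdot\frac3F .$$

Here we used that $\sum_{m\ge0}\mathbb P(\mathrm{Bin}(m,F)\le2)=3/F$, the mean waiting time for three successes. For $W$ we have $\mathbb Eh(1,2)=bF$. If $F=0$, then $W=0$. ∎

**Lemma 2.** $\mathbb P(\text{match})\ge F+F(1-F)/a-1/M$.

*Proof.* Assume $F>0$ and put $u=1-F$. Let $\tau_r$ be the index of the $r$th successful run. Suppose that $\tau_2\le S$ and $\tau_3\le aS$. Then Search cannot abstain, since at either abstention rule two successful runs would have finished.

We have $\mathbb P(\tau_2=t)=(t-1)F^2u^{t-2}$. Thus

$$\mathbb P(\tau_2\le S)=F^2+\big(1+\tfrac3a\big)F(u-u^M)\ge F+\frac{3Fu}{a}-\frac1M,$$

using $Fu^M\le1/(eM)$ and $1+3/a\le2$. If $\tau_2=t\le S$ and $\tau_3>aS$, then runs $t+1,\dots,at$ all fail. Since $1-u^a\ge aFu^{a-1}$,

$$\mathbb P(\tau_2\le S,\ \tau_3>aS)\le2F^2\sum_{t\ge2}u^{at-2}=\frac{2F^2u^{2a-2}}{1-u^a}\le\frac{2Fu}{a}.$$

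Subtracting proves the lemma. ∎

**Lemma 3.** The expected cost of Search is at most $\big(\min\{\mathbb ES,\,3/F\}+39a\big)b$, and $\mathbb ES\le2+(1+3/a)\ln M$.

*Proof.* The bound on $\mathbb ES$ follows by summing the tail probabilities. We divide the executed calls into four groups.

*Genuine calls of runs $1,\dots,S$.* By (F2), their expected cost is at most

$$b\sum_{t\ge1}\mathbb P(S\ge t)\,\mathbb P(\mathrm{Bin}(t-1,F)\le2)\le b\min\{\mathbb ES,3/F\}.$$

*Overtime calls.* By (F3), they cost at most $W$.

*Genuine helper calls made after $Y$ has appeared.* The run that produced $Y$ is a different, successful run. These calls therefore also cost at most $W$.

*Helper calls made before $Y$ has appeared.* Condition on $S=s$, and suppose there is such a call. When the first helper starts, exactly one run $j\le s$ is unfinished. The other runs $i\le s$ have $x_i=\ell_i$.

Whenever a call in this group is executed, run $j$ is unfinished by rule 2 and ineligible by rule 3. Hence $\sum_{i\ne j}x_i<x_j\le\ell_j$ at that moment. Writing $T_n^j=\sum_{i\le n,\,i\ne j}\ell_i$, the group costs at most

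$$\min\{\ell_j,T^j_{as}\}-\min\{\ell_j,T^j_s\}.$$

This expression is nonnegative for every $j\le s$, so we may bound the cost by its sum over $j$. Put $\varphi(n)=\mathbb E\min\{\ell_1,\ell_2+\dots+\ell_{n+1}\}$. This function is nondecreasing and lies in $[0,b]$. The group's expected cost is at most

$$\mathbb E\big[S(\varphi(aS-1)-\varphi(S-1))\big]=\sum_{n\ge1}(\varphi(n)-\varphi(n-1))\,\mathbb E\big[S\,\mathbf 1\{n/a<S\le n\}\big].$$

By (F4), the last expectation is at most $n\cdot3a/n$. The sum is therefore at most $3ab$. Adding the four groups and applying Lemma 1 completes the proof. ∎

**Proof of Theorem 1.** Lemma 3 gives the cost bound. A wrong match requires two of the first $aS$ blind runs to share a wrong answer. By a union bound and (F4), this has probability at most $5a\sqrt\kappa$. Lemma 2 then gives the accuracy bound.

Now let $\pi$ follow a fixed list, and use the modified parameters. Facts (F1)–(F4) still hold. All complete blind runs have the same cost. So if at least two runs have started and none is eligible, all are finished. A match therefore occurs whenever $\tau_2\le S$, which has probability $F(1-u^M)\ge F-1/M$. Wrong matches are bounded as before.

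The genuine calls cost at most $b\,\mathbb ES\le(2+\ln M)b$ in expectation. If $j$ is the first run to produce $Y$, overtime costs at most $\sum_{i\le N,\,i\ne j}\ell_i$. For a contributing pair with $\max(i,j)=n$, the other $n-2$ runs up to $n$ finished before run $n$ started, and must be unsuccessful. The expected overtime cost is thus at most

$$\sum_{n\ge2}2(n-1)\,\mathbb P(S\ge n)\,bFu^{n-2}\le2b.\qquad∎$$

### A.2 What does it cost to turn a match into a correct answer?

Now assume that the question is $(\rho,R)$-regular with $0<\rho<1$. For a source $\nu$, let $c(\nu)$ and $p(\nu)$ be the mean cost and success probability of one call. By the triangle inequality, every source satisfies (1).

**Lemma 4.** Let $p(\nu)>0$ and $w\ge2$. A $w$-race on $\nu$ has a wrong winner with probability at most $R\rho^{w-2}$. Its expected cost is at most $m(w)\,c(\nu)/p(\nu)$. Here $m(w)$ is finite, depends only on $w,\rho,R$, and satisfies $m(w)\le(1+o(1))\,w/(1-\rho)$.

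*Proof.* For a wrong atom $y$, let $r_y$ be its probability divided by $p(\nu)$. By the gambler's ruin formula, $y$ ever leads $Y$ by $w$ with probability $r_y^w$. Non-atoms never repeat. The error is thus at most $\sum_yr_y^w\le R\rho^{w-2}$.

Let $J$ be the number of correct answers drawn in the race. By Wald's identity, the expected cost is $\mathbb EJ\cdot c(\nu)/p(\nu)$. Fix $\sigma\in(\rho,1)$. Choose $z>1$ so close to $1$ that

$$d=1-\rho(z-1)>0\qquad\text{and}\qquad dz^\sigma>1.$$

Let $Z_y$ count the occurrences of $y$ before the $j$th correct answer in an unstopped sequence of calls. Its generating function is $(1-r_y(z-1))^{-j}$. Differentiating twice gives

$$\mathbb E\big[Z_y(Z_y-1)z^{Z_y-2}\big]\le j(j+1)\,r_y^2\,d^{-j-2}.$$

Suppose $j\ge w/(1-\sigma)$ and $J>j$. Then some wrong answer has $Z_y\ge j-w+1\ge\max\{2,\sigma j\}$. Markov's inequality and a union bound give

$$\mathbb P(J>j)\le R\,(z/d)^2\,j(j+1)\,(dz^\sigma)^{-j}.$$

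This is summable, so $\mathbb EJ\le w/(1-\sigma)+O_{\rho,R,\sigma}(1)$. The claim follows because $\sigma>\rho$ was arbitrary. ∎

Let $\omega=c(\nu)/p(\nu)$ for the source (3), and set $\omega=0$ if there is no match. The next lemma shows that a match, even a wrong one, gives on average a cheap source of correct answers.

**Lemma 5.** $\mathbb E\omega\le108a(2+R)\,b$ and $\mathbb P(\text{match})\le a(\mathbb ES+5\sqrt R)\,F$.

*Proof.* There are countably many options, so a matched answer is almost surely an atom of both matching options. By (1), $p_k$ and $p_{k'}$ are then positive. If $F=0$, then (4) shows that almost surely only options with zero success probability are called, and there is no match. So assume $F>0$.

Let $H=\sum_tp_{k_t}$, summed over the executed calls. From (3),

$$\omega=\frac{3}{p_k/c_k+p_{k'}/c_{k'}+H/T}\le3\min\Big\{\frac{c_k}{p_k},\frac{c_{k'}}{p_{k'}},\frac TH\Big\}.$$

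Define the *extended part* of a run as its genuine part, followed by the longest initial stretch of overtime whose success probabilities sum to at most $1$. There are two cases.

First, suppose that an executed call lies outside the extended part of its run. Then $H>1$, and (F3) gives $T\le2W$. Hence $\omega\le6W$.

Otherwise, both matching calls lie in extended parts, and by (F3) at least one is genuine. Define $h(i,j)$ as the sum of $c_l/p_l$ over the genuine calls of run $i$ whose option $l$ has $p_l>0$ and whose answer occurs in the extended part of run $j$. Then $\omega\le3\sum_{i\ne j\le N}h(i,j)$.

Let $n'_l$ be the expected number of calls to option $l$ in an extended part. Overtime requires a successful run, so $\sum_ln'_lp_l\le2F$ by (4). By Cauchy–Schwarz and (1), $\sum_yq_l(y)q_{l'}(y)\le(1+R)p_lp_{l'}$. Therefore

$$\mathbb Eh(1,2)\le\sum_{l:\,p_l>0}n_l\frac{c_l}{p_l}\sum_{l'}n'_{l'}\sum_yq_l(y)q_{l'}(y)\le2(1+R)\,bF .$$

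Applying Lemma 1 in both cases gives $\mathbb E\omega\le108ab+108a(1+R)b$.

Finally, a match requires that one of the first $aS$ runs is successful, or that two of their genuine parts share a wrong answer. The first event has probability at most $aF\,\mathbb ES$. Two given genuine parts share a wrong answer with probability at most

$$\sum_{y\ne Y}\Big(\sum_ln_lq_l(y)\Big)^2\le R\Big(\sum_ln_lp_l\Big)^2=RF^2 .$$

By (F4), the second event has probability at most $5a\sqrt R\,F$. ∎

### A.3 Why is the overhead a maximum rather than a sum?

**Proof of the upper bound in Theorem 2.** If $\rho=0$, then $\kappa=0$ and Theorem 1 applies. So let $\rho>0$, and let $\pi$ be an oracle policy with average cost $\mathbb Eb\le B$. Expectations now include the random question. Fix $a\ge3$. All asymptotic notation refers to $\eta\to0$ and depends only on $a,\rho,R$.

*Parameters.* Take $M=\lceil3/\eta\rceil$. Let $w,w_0\ge2$ be the smallest integers with

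$$R\rho^{w-2}\le\eta/3,\qquad R\rho^{w_0-2}\le L^{-2}.$$

By Lemma 4, $m(w)\le(1+o(1))L/I(\rho)$ and $m(w_0)=O(\ln L)$.

Let $T_f$ and $T_g$ be the costs of running the foreground and the background alone to completion. Let $T_c$ be the cost of Confirm without its cap. The interleaving rule gives

$$T_c\le\min\{(1+1/a)T_f,\ (1+a)T_g\}. \tag{5}$$

Given the question and $\nu$, the background is independent of Identify. By Lemmas 4 and 5,

$$\mathbb E\big[T_c\,\mathbf 1\{\text{match},\ \hat Y\ne Y\}\big]\le D:=(1+a)\,L^{-2}\,m(w)\cdot108a(2+R)B=O(B/L). \tag{6}$$

Put $\Gamma=\mathbb E[F(1-F)]/a$. Choose the cap $\Lambda=D/\Gamma$, with $\Lambda=\infty$ if $\Gamma=0$.

*Accuracy.* By Lemma 2, a match occurs with probability at least $\mathbb EF+\Gamma-\eta/3$. After a match, an error can arise in two ways.

One of the two $w$-races may have a wrong winner. The foreground's option has returned the previously fixed answer $\hat Y$, so by (1) it almost surely has positive success probability. Lemma 4 thus applies to both races, and their total error probability is at most $2\eta/3$.

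Alternatively, the cap may be reached while $\hat Y\ne Y$. By (6) and Markov's inequality, this has probability at most $\Gamma$. The accuracy is therefore at least $\mathbb EF-\eta$.

*Cost.* Identify costs at most $m(w_0)\,\mathbb E\omega=O(\ln L)B$ on average. For the other two phases, call a question *easy* if $F>1-1/a$, and *hard* otherwise.

On a hard question, Search has expected cost at most $((1+3/a)L+O(1))b$ by Lemma 3. Hard questions satisfy $F\le aF(1-F)$. By Lemma 5,

$$\mathbb P(\text{match and hard})\le O(L)\,\mathbb E[F\,\mathbf 1\{\text{hard}\}]\le O(L)\,a^2\,\Gamma .$$

Confirm on hard questions therefore contributes at most $\Lambda\cdot O(L)\Gamma=O(L)D=O(B)$. If $\Gamma=0$, hard questions almost surely never reach Confirm.

On an easy question, Search has expected cost $O(b)$ by Lemma 3. The case $\hat Y\ne Y$ contributes at most $D$ in total, by (6). If $\hat Y=Y$, the foreground simulates the true oracle. It reaches a correct answer at expected cost $b/F$, and the successful option is $k$ with probability $n_kp_k/F$. Given the question and $\hat Y=Y$, Lemma 4 and (4) yield

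$$\mathbb ET_f\le\frac bF+m(w)\sum_{k:\,p_k>0}\frac{n_kp_k}{F}\cdot\frac{c_k}{p_k}\le\frac{(1+m(w))\,b}{1-1/a}.$$

Combining these bounds with (5), the average cost is at most

$$\Big(\max\Big\{1+\frac3a,\ \frac{a+1}{(a-1)I(\rho)}\Big\}+o(1)\Big)LB .$$

This holds uniformly over $\pi$, the options and the population. Letting $\eta\to0$ and then $a\to\infty$ proves the upper bound. ∎

**Proof of Observation 2.** With $\Lambda=\infty$ the cap is never reached, so the accuracy is at least $F-\eta$ on each question. By (5) and Lemmas 4 and 5, Confirm costs at most $(1+a)m(w)\,\mathbb E\omega=O(L)b$. The other phases cost $O(L)b$ by Lemmas 3–5. ∎

**Proof of Corollary 1.** Call a question *good* if the hypothesis holds for it. Attach an independent uniform tag, which $\pi$ ignores, to each occurrence of a negligible answer. The good questions now form a regular population. Apply the construction above to that population. Its contribution to the overall average cost is at most $CB$.

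Halt the policy before it spends more than $CB/\beta$ on a question. By Markov's inequality, this loses at most $\beta$ in accuracy. The policy now makes at most $\Omega=CB/(\beta c_{\min})$ calls.

The policy uses answers only by passing them to $\pi$ and testing equality, so it can be run without tags. On a good question, the two executions agree unless a negligible answer repeats. This has probability at most $\Omega^2\epsilon_0/2\le\beta$. That event and the remaining questions each cost at most $\beta$ in accuracy and $CB$ in budget. ∎

## B Lower Bounds

### B.1 Can a policy find the correct answer twice more cheaply?

**Setup.** A *diffuse population* has one option of cost $1$ and no context. The correct answer is uniform on $[0,1]$, and the success probability $p>0$ is drawn independently of it. Each wrong answer is a fresh uniform draw. Such questions are $(0,0)$-regular. Let $\tau$ be the index of the second correct call.

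**Lemma 6.** Consider a policy without an oracle on a diffuse population. Let $N$ be the number of calls it makes when fed independent uniform answers, with $N$ independent of $\tau$. Then

$$\text{average cost}\ge\mathbb E\min\{N,\tau\},\qquad\text{accuracy}\le\mathbb Ep+\mathbb P(\tau\le N).$$

*Proof.* Draw $p$ and the success indicators of all calls. Independently, draw uniform $X_1,X_2,\dots$. Set $Y=X_t$ for the first successful call $t$. Let each call $t$ return $Y$ if it is successful, and $X_t$ otherwise. This produces the required law.

Before call $\tau$, the policy sees exactly the stream $(X_t)$. Its behaviour on that stream is independent of the success indicators, which gives the cost bound. If $N<\tau$, it abstains or returns the answer of a call whose index is independent of those indicators. That call is correct with probability $\mathbb Ep$. ∎

**Proof that $C^*_{\rho,R}(\eta)\ge L-\gamma$.** Let $U$ be uniform on $(0,1)$, and take $p=\min\{1,\theta/U\}$ with $0<\theta<1$. Then $\mathbb Ep=\theta(1+\ln(1/\theta))$. For $t\ge2$,

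$$\mathbb P(\tau>t)=\int_\theta^1\frac{\theta}{p^2}\big[(1-p)^t+tp(1-p)^{t-1}\big]dp=\theta\Big[-\frac{(1-p)^t}{p}\Big]_\theta^1=(1-\theta)^t .$$

For $t<2$ the probability is $1$. Consequently, for every $t$, including $t=\infty$,

$$\mathbb P(\tau\le t)\le1-(1-\theta)^t\le\theta\,\mathbb E\min\{t,\tau\}.$$

Lemma 6 now gives $\mathsf A(B')\le\mathbb Ep+\theta B'$ for every $B'$.

Fix $\lambda>0$, and set $\theta=\lambda/n$ and $B=n$. The oracle policy that makes up to $n$ calls has accuracy at least

$$\mathbb E\big[1-e^{-\lambda/U}\big]=\int_0^\lambda E_1(x)\,dx\ge\lambda(1-\gamma-\ln\lambda).$$

Here $E_1(x)=\int_1^\infty e^{-xs}s^{-1}ds$, and we used the standard bound $E_1(x)\ge-\gamma-\ln x$. Given $C$, choose $\lambda=e^{-C-\gamma}$. As $n\to\infty$,

$$\mathsf V(B)-\mathsf A(CB)\ge\lambda(1+C)-C\lambda-o(1)=e^{-C-\gamma}-o(1).$$

If $C<L-\gamma$, this exceeds $\eta$ for large $n$. ∎

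### B.2 Can a policy separate the correct answer from its rivals more cheaply?

We use the standard change-of-measure inequality [18, Lemma 1]. Suppose observations are i.i.d. from $P$ or from $P'$, with the two laws mutually absolutely continuous. Let $N$ be a stopping time, and let $E\subseteq\{N<\infty\}$ be an event determined at time $N$. Then

$$\mathbb E_P[N]\,\mathrm{KL}(P\|P')\ge\mathrm{kl}(P(E),P'(E)), \tag{7}$$

where $\mathrm{kl}$ is the binary relative entropy. The case of possibly infinite $N$ follows by truncation.

**Proof that $C^*_{\rho,R}(\eta)\ge(1-o(1))L/I(\rho)$.** This is the classical sequential testing argument [16]. Let $\rho>0$, and let $Y$ be uniform on $\{0,1\}$. One unit-cost option is correct with probability $p=1/(1+\rho)$. These questions are regular because $R\ge\rho^2$. An oracle policy has accuracy $1$ at cost $1/p$.

If $\mathsf A(C/p)\ge1-\eta$, some policy of cost at most $C/p$ has error at most $2\eta$. Its error is then at most $4\eta$ for each value of $Y$. The divergence per call between the two values is $pI(\rho)$. For $\eta<1/8$, inequality (7) gives

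$$C\,I(\rho)\ge\mathrm{kl}(1-4\eta,4\eta)=(1-o(1))L .$$

Together with §A.3 and §B.1, this proves Theorem 2. ∎

**Proof of Proposition 1.** For $\rho=1$, the preceding population has $\mathsf V(2)=1$ and $\mathsf A(B)\le1/2$ for every $B$.

For the second claim, let $Y$ be uniform on $m$ answers. One unit-cost option returns $Y$ with probability $p=1/(1+\rho(m-1))$, and each other answer with probability $\rho p$. An oracle policy again has accuracy $1$ at cost $1/p$.

Since $\rho pm\le1$, the divergence from this answer law to the uniform law is at most $p\ln(1/\rho)$. Consider a policy of accuracy at least $1/2$ and cost at most $C/p$. For each value $y$ of $Y$, apply (7) to the event that the policy returns $y$, with $P'$ uniform. These events have total probability at most $1$ under $P'$. Averaging over $y$ and using the convexity of $\mathrm{kl}$ gives

$$C\ln(1/\rho)\ge\tfrac12\ln m-\ln2 .$$

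The right side is unbounded in $m$. ∎

### B.3 What do fixed query limits and one-way cascades cost?

**Proof of Proposition 2(a).** Take a diffuse population with constant $p=3\eta/n$, where $n\ge6$. An oracle policy with at most $n$ calls has accuracy at least $1-e^{-3\eta}\ge2\eta$.

For a policy in class (a), the number $N$ in Lemma 6 is constant. Its accuracy is at most $p+(Np)^2/2$. Since $p\le\eta/2$, accuracy $\eta$ requires $Np\ge\sqrt\eta$. Its cost is then at least

$$\mathbb E\min\{N,\tau\}\ge\frac{1-(1-p)^N}{p}\ge\frac{1-e^{-\sqrt\eta}}{p}\ge\frac{n}{6\sqrt\eta}.\qquad∎$$

**Proof of Proposition 2(b).** Take two unit-cost options and no context. Correct and wrong answers are drawn uniformly, as in §B.1. Each question can be solved by exactly one option, chosen uniformly. That option has success probability $1$ on a $1-8\eta$ fraction of questions, and $\eta$ on the rest. Alternating between the options until the oracle accepts gives accuracy $1$ at average cost at most $2+8\eta\cdot2/\eta=18$.

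Consider a policy in class (b). Let $N$ be the number of calls it makes to its first option if all of them are rejected. With probability $1/2$ that option cannot solve the question, so the average cost is at least $\mathbb EN/2$.

With probability $4\eta$, the first option is the only useful one and has success probability $\eta$. The policy then fails with probability at least $\mathbb E(1-\eta)^N\ge1-\eta\,\mathbb EN$. An overall error of at most $\eta$ therefore requires $\mathbb EN\ge3/(4\eta)$. The cost is at least $3/(8\eta)=18/(48\eta)$. ∎
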